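\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lb}{\mathcal{L}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{\textbf{\Large Faster Quantum Semidefinite Programming\\ by Lazy Multi-Gibbs Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a quantum algorithm that solves a normalized semidefinite program with $m$
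constraints on $n\times n$ matrices to accuracy $\eps$ using
$\tO(\sqrt m/\eps^{2}+\sqrt n/\eps^{2.5}+1/\eps^{4})$ queries. The previous bound was
$\tO(\sqrt m/\eps^4+\sqrt n/\eps^5)$. In high dimension, general semidefinite programs can
thus be solved within the $\tO(\sqrt{m+n}/\eps^{2.5})$ queries known for matrix zero-sum
games. This is less than the cost of preparing a single Gibbs state from scratch in each
round of matrix multiplicative weights. The main idea is a no-regret learner for density
matrices that rarely changes its low-temperature Gibbs states, so that they can be produced
in bulk. We combine it with a multi-Gibbs sampler for non-diagonal Hamiltonians and with a
measurement under which stored samples can be reused adaptively.
\end{abstract}

\section{Introduction}

Semidefinite programs (SDPs) are a basic tool of optimization and of quantum information.
They are natural targets for quantum algorithms, because their variable is, up to scaling,
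a quantum state. For solvers whose cost is polynomial in $1/\eps$, the optimal dependence on
the size of the program is known~\cite{BS17,BKL19,vAG19a}. The dependence on $\eps$ remains
the main obstacle to applications.

\paragraph{Semidefinite Games.}
SDP solving reduces to a zero-sum game. Given Hermitian $n\times n$ matrices
$A_1,\dots,A_m$ of norm at most $1$, the \emph{matrix player} chooses a density matrix
$\rho$ and the \emph{constraint player} chooses a distribution $y$ on $[m]$. With
$A(y)=\sum_jy_jA_j$, the value is
\[
v=\max_\rho\min_j\tr(A_j\rho)=\min_y\lambda_{\max}(A(y)).
\]
A pair $(\rho,y)$ is an \emph{$\eps$-approximate equilibrium} if
$\lambda_{\max}(A(y))-\min_j\tr(A_j\rho)\le\eps$. Diagonal matrices give ordinary matrix
games.

\paragraph{Online Learning and Sampling.}
Grigoriadis and Khachiyan~\cite{GK95} solve matrix games by letting both players sample from
Gibbs distributions for $\tO(1/\eps^2)$ rounds.\footnote{$\tO(\cdot)$ hides factors
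polylogarithmic in all parameters. We have not optimized their exponents, which are large.}
One quantum Gibbs sample costs $\tO(\sqrt{m+n}/\eps)$ queries, which gives the exponent $3$
of~\cite{vAG19b}. Bouland et al.~\cite{BGJST23} and Gao, Ji, Li and Wang~\cite{GJLW23} lowered
it to $2.5$. The latter work does so by pairing a learner that requests many samples of one
distribution with a \emph{multi-Gibbs sampler}, for which $k$ samples cost only $\sqrt k$ times
as much as one.

\paragraph{Quantum SDP Solvers.}
The solvers of~\cite{BS17,vAGGdW17,BKL19,vAG19a} are based on matrix multiplicative
weights~\cite{AK16}. The fastest, by van Apeldoorn and Gily\'en, makes
$\tO(\sqrt m/\eps^4+\sqrt n/\eps^5)$ queries. Its dependence on $\eps$ is now worse than that of
a classical sublinear solver~\cite{BDGV26}. The progress on matrix games did not carry over,
because it relies on samples being classical indices, which can be recorded and read many
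times. Moreover, even one fresh Gibbs state per round already costs $\tO(\sqrt n/\eps^3)$
queries.

\begin{table}[ht]
\centering\small
\caption{Query complexity of $\eps$-approximate solutions. Polylogarithmic and sparsity
factors are omitted, and SDP radii are set to $1$. In \cite{GJLW23} the payoff matrix has
operator norm at most $1$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Approach & Type & Matrices & Queries\\
\midrule
\cite{GK95} & Classical & diagonal & $(m+n)/\eps^2$\\
\cite{vAG19b} & Quantum & diagonal & $\sqrt{m+n}/\eps^3$\\
\cite{BGJST23,GJLW23} & Quantum & diagonal & $\sqrt{m+n}/\eps^{2.5}$\\
\midrule
\cite{BDGV26} & Classical & general & $m/\eps^2+n/\eps^{4.5}$\\
\cite{vAGGdW17} & Quantum & general & $\sqrt{mn}/\eps^8$\\
\cite{BKL19} & Quantum & general & $\sqrt m/\eps^{10}+\sqrt n/\eps^{12}$\\
\cite{vAG19a} & Quantum & general & $\sqrt m/\eps^4+\sqrt n/\eps^5$\\
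This work & Quantum & general & $\sqrt m/\eps^2+\sqrt n/\eps^{2.5}+1/\eps^4$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Result}

We ask whether the multi-sampling speedup survives when the matrices do not commute, and we
show that it does. We use the operator input model of~\cite{vAG19a}. A query is a controlled
use of $\sum_j\ket j\bra j\otimes U_j$ or of its inverse, where the unitary $U_j$ has top-left
block $A_j/\alpha$ for some $\alpha\ge1$. Sparse access is a special case, with $\alpha$ equal
to the row sparsity.

\begin{thm}[Solving semidefinite games]\label{thm:main}
There is a quantum algorithm that, with probability at least $2/3$, finds an
$\eps$-approximate equilibrium $(\hat\rho,\hat y)$ using
\[
\tO\Bigl(\alpha\Bigl(\frac{\sqrt m}{\eps^{2}}+\frac{\sqrt n}{\eps^{2.5}}+\frac1{\eps^{4}}\Bigr)\Bigr)
\]
queries. The output is classical and has size $\tO(1/\eps^2)$. It lists the nonzero entries of
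$\hat y$, and it lets one prepare a copy of $\hat\rho$ with $\tO(\alpha\sqrt n/\eps)$ queries.
\end{thm}

The bound improves on~\cite{vAG19a} for all $m,n,\eps$, up to logarithms. It is
$\tO(\alpha\sqrt{m+n}/\eps^{2.5})$ once $m+n\ge\eps^{-3}$. See Table~\ref{tab}.

For general SDPs, let
$\mathrm{OPT}=\max\{\tr(CX):X\succeq0,\ \tr(A_jX)\le b_j\text{ for all }j\}$, with query access
also to $C$ and $b$. As in~\cite{vAG19a}, assume that $\norm C,\norm{A_j}\le1$, that $A_1=I$ and
$b_1=R\ge1$, and that some optimal dual solution has $\ell_1$ norm at most $r$, where $r\ge1$.

\begin{cor}[Solving SDPs]\label{cor:sdp}
Let $\gamma=Rr/\eps$. With $\tO(\alpha(\sqrt m\,\gamma^2+\sqrt n\,\gamma^{2.5}+\gamma^4))$ queries
one can, with probability at least $2/3$, estimate $\mathrm{OPT}$ within $\eps$ and describe an
$X\succeq0$ with $\tr(CX)\ge\mathrm{OPT}-\eps$ and $\tr(A_jX)\le b_j+\eps/r$ for all $j$.
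\end{cor}

These are bounds on queries. The algorithm also stores $\tO(1/\eps^2)$ quantum registers and
addresses them in superposition.

\paragraph{Quantum Lower Bounds.}
SDP solving needs $\Omega(\sqrt m+\sqrt n)$ queries at constant accuracy~\cite{BS17}, so the
dependence on $m$ and $n$ is optimal. We do not prove that our exponents of $\eps$ are optimal.

\subsection{Our Techniques}

\paragraph{Lazy Matrix Multiplicative Weights.}
Multi-sampling helps only while the Gibbs state stays fixed. In matrix multiplicative weights
it can change substantially about $\sqrt T$ times in $T$ rounds, so we replace the learner. Let
$Y_{\rm old}$ be the cumulative regret matrix at a checkpoint and $Y_{\rm new}$ the regret since
then. If $\eta Y_{\rm new}\preceq I/2$, the Golden--Thompson inequality gives
\[
\tr e^{\eta(Y_{\rm old}+Y_{\rm new})}\le\tr(WR),\qquad
W=e^{\eta Y_{\rm old}},\quad R=(I-\eta Y_{\rm new})^{-1}.
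\]
The gradient of the right side is proportional to $RWR$. This matrix is positive semidefinite,
and it is obtained from the \emph{old} Gibbs state by a bounded filter, with no search over $n$
dimensions.

The condition on $Y_{\rm new}$ is one-sided: it says that the recent regret is small. We
enforce it by running the same learner on all dyadic time scales at once. A Gibbs state of
inverse temperature $\beta$ then stays fixed for about $\beta^2$ rounds, and the coldest one
changes only polylogarithmically many times. Dyadic restarts come from strongly adaptive
learning~\cite{DGS15}, our damping of second-order terms is similar to~\cite{KvE15}, and
resolvent potentials appear in~\cite{BSS12,ALO15}.

\paragraph{Multi-Gibbs Sampling in an Unknown Basis.}
The samplers of~\cite{Ham22,GJLW23} list the heaviest indices, but an eigenvector is too long to
list. We instead learn the projection of the low-energy space onto a random subspace of
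dimension about $\sqrt k$, and use it as a warm start. This yields $k$ copies with
$\tO(\beta\sqrt n\,k^{3/4}+\beta k^{3/2})$ queries. Taking $\beta=1/\eps$ and $k=1/\eps^2$ gives
the exponent $2.5$. For a pure state specified by a reflection oracle, a tight
$\Theta(\sqrt{nk})$ bound was recently shown in~\cite{HLLZ26}.

\paragraph{Reusable Quantum Samples.}
As in~\cite{GK95}, the constraint player reads every past sample in every round. It does so by
a weak collective measurement, in the spirit of~\cite{AR19}. The online shadow tomography
of~\cite{COPW26} uses $\tO(1/\eps^3)$ copies, which is too many here. Chen and
Gily\'en~\cite{CG26} reuse Gibbs states through measurements that preserve them on average, but
our measurements depend on earlier outcomes.

We cut each Gibbs state into flat slices, as in slice sampling~\cite{Nea03}, so that all
measured observables commute with the state. They still do not commute with each other.
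However, their nested commutators now have mean zero, and one Lyapunov function controls all
of them under adaptive measurement. The search over constraints is accelerated by hints taken
from earlier samples, following~\cite{BGJST23}.

\section{Preliminaries}

\subsection{Notation and Parameters}

Assume $m,n\ge2$ and $\eps\le1$. Let $\Lambda$ be the least power of two above
$c\log(\alpha mn/\eps)$, where $c$ is a sufficiently large constant. The constants hidden by $O$
and $\Omega$ do not depend on $c$. A quantity is \emph{negligible} if it is
$e^{-\Omega(\Lambda^2)}$. It stays negligible after multiplication by $e^{O(\Lambda)}$, and in
particular by any polynomial in our parameters.

Let $T=2^K$ be the least power of two above $\Lambda^{32}/\eps^2$. Then $K+1\le\Lambda/8$. For
each \emph{level} $i\in\{0,\dots,K\}$ set
\[
\kappa=\Lambda^{-3},\qquad \nu=\Lambda^{-20},\qquad \eta_i=\sqrt{\nu/2^i},\qquad
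\ell_i=\max\{1,2^i/\Lambda^3\}.
\]
Rounds are numbered $t=0,\dots,T-1$. A \emph{block} of level $i$ is an interval
$[b2^i,(b+1)2^i)$ with $b$ an integer. In round $t$, let $t_i$ and $t_i'$ be the largest
multiples of $2^i$ and of $\ell_i$ that are at most $t$, and let $a_i=e^{-(t-t_i)/2^i}$. We often
omit the dependence on $t$.

A function $f$ on $\mathbb R$ is \emph{regular} if $\norm{f^{(q)}}_\infty\le B^{q+1}(q!)^2$ for
all $q\ge0$ and an absolute constant $B$. This is the Gevrey class of order $2$. It is closed
under products, and it contains cutoff functions and partitions of unity. A regular function
supported in a fixed interval has Fourier transform $O(e^{-\Omega(\sqrt{|x|})})$. By Jackson's
theorem, a regular function is approximated on $[-\beta,\beta]$ within $\delta$ by a polynomial
of degree $O(\beta\log^2(1/\delta))$.

\subsection{Quantum Computing}

A \emph{$\beta$-block-encoding} of a possibly rectangular matrix $M$ is a unitary with top-left
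block $M/\beta$. We use products and linear combinations of block-encodings freely. Polynomial
approximation gives the following form of quantum singular value transformation.

\begin{lmm}[\cite{GSLW19}]\label{lem:qsvt}
Let $f$ be regular and $\beta\ge1$. With $\tO(\beta)$ uses of a $\beta$-block-encoding of $M$,
one can implement to negligible error an $O(1)$-block-encoding of each of the following:
$f(M)$, if $M$ is Hermitian; $f(\sqrt{M^\dag M})$, if $f$ is even; and the matrix obtained by
applying $f$ to the singular values of $M$, if $f$ is odd. In particular, if $\norm M=O(1)$ then
the normalization can be reduced to $O(1)$. If $M$ is an isometry, it can be applied at the same
cost.
\end{lmm}

These circuits are negligibly close to exact ones, so we treat them as exact. To
\emph{produce} a matrix $\tau\succeq0$ with $\tr\tau\le1$ means to output the state
$\tau/\tr\tau$ with probability $\tr\tau$, and a failure flag otherwise.

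Replacing $A_j$ by $(3I+A_j)/4$, we assume from now on that $I/2\preceq A_j\preceq I$. Hence
$v\in[1/2,1]$. We state costs for $\alpha=1$. Every query is made inside an application of
Lemma~\ref{lem:qsvt}, or of phase estimation, to a linear combination of the $A_j$ and known
operators. A general $\alpha$ therefore multiplies all costs by $O(\alpha)$.

\section{Quantum Algorithm for Semidefinite Games by Lazy Sample-Based Multiplicative Weight
Update}\label{sec:alg}

\paragraph{The Matrix Player.}
Round $t$ produces a Hermitian matrix $Y_t$. For an interval $\mathcal I$ write
$Y_{\mathcal I}=\sum_{t\in\mathcal I}Y_t$. In round $t$ the player uses the unnormalized strategy
\begin{equation}\label{eq:play}
\sigma_t=\sum_{i=0}^Ka_iR_iW_iR_i,\qquad
W_i=\frac{2^i}{Tn}\exp\bigl(\eta_iY_{[t_i,t_i')}\bigr),\qquad
R_i=\bigl(I-\eta_iY_{[t_i',t)}\bigr)^{-1}.
\end{equation}
The matrix $W_i$ changes only once every $\ell_i$ rounds. Put $s_t=\tr\sigma_t$. We do not
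normalize $\sigma_t$. Its trace is held in check by subtracting an unbiased estimate of $s_t$
from the gain.

\begin{thm}[Lazy learner]\label{thm:lazy}
Suppose that in each round, depending arbitrarily on the past, either $Y_t=0$ or
$Y_t=G_t-d_tI$. Here $0\preceq G_t\preceq I$, and $d_t\in\{0,1/\kappa\}$ is drawn after $G_t$
with conditional mean $s_t$. Except with negligible probability, we have
$0\prec R_i\preceq2I$, $\tr W_i\le11$ and $s_t\le\Lambda$ throughout, and
\[
\sum_t\tr(\sigma_tY_t)\ge-4\sqrt{T/\nu},\qquad
\lambda_{\max}(Y_{\mathcal I})\le7\Lambda\sqrt{|\mathcal I|/\nu}\quad\text{for every interval }\mathcal I.
\]
\end{thm}

Strategies are handed to the other player in the following form.

\begin{defi}[Flat sample]\label{def:flat}
A \emph{flat sample} of $\sigma$ consists of a state $\tau=\bigoplus_b\tau_b$ of a label $b$
together with $\mathbb C^n$, and a contraction $F=\bigoplus_bF_b$, such that
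$\sum_bF_b\tau_bF_b^\dag=\kappa\sigma$ and each $\tau_bF_b^\dag$ is a scalar multiple of
$F_b^\dag$. It is stored as $J\tau J^\dag$, where $J=U(\ket0\otimes I)$ and $U$ is a
$1$-block-encoding of $F$.
\end{defi}

Let $\Pi=\ket0\bra0$ on the ancillas of $U$. For every matrix $M$ on $\mathbb C^n$, the operator
$J^\dag(\Pi\otimes M)J=F^\dag MF$ commutes with $\tau$ and has mean $\kappa\tr(\sigma M)$.

\paragraph{The Constraint Player.}
Each level $i$ has its own \emph{memory}, which holds flat samples $(\tau_r,F_r)$ of $\sigma_r$
for some rounds $r\in[t_i,t)$. On the register from round $r$ define
\begin{equation}\label{eq:X}
X_{i,j,r}=2\log\bigl(I+F_r^\dag(e^{-\eta_iA_j/2}-I)F_r\bigr),\qquad
x_{i,j,r}=\tr(\tau_rX_{i,j,r}).
\end{equation}
Then $-\eta_iI\preceq X_{i,j,r}\preceq0$, the operator $X_{i,j,r}$ commutes with $\tau_r$, and
$x_{i,j,r}=-\eta_i\kappa\tr(\sigma_rA_j)+O(\eta_i^2)$. With the numbers $c_r\in\{1/2,-1\}$ set by
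Algorithm~\ref{alg}, let
\[
w_i=\frac{2^ia_i}{Tm}\exp\Bigl(\eta_i\sum_{r\in[t_i,t)}c_r\Bigr),\qquad
\pi_{i,j}=w_i\exp\Bigl(\sum_rx_{i,j,r}\Bigr),\qquad
C_{i,j}=\sum_r(X_{i,j,r}-x_{i,j,r}I).
\]
The last two sums run over memory $i$. The multiplicative weight of $(i,j)$ is the operator
$\pi_{i,j}e^{C_{i,j}}$. For the analysis we clip its fluctuations. Fix a regular function $\chi$
with values in $[e^{-3/2},e^{3/2}]$ that equals $e^{x/2}$ on $[-2,2]$ and $1$ outside $[-3,3]$.
Put
\[
L_{i,j}=\sqrt{\pi_{i,j}}\,\chi(C_{i,j}),\qquad S_i=\sum_jL_{i,j}^2,\qquad S=\sum_iS_i,\qquad L_0=I.
\]
The \emph{ideal measurement} reports the first jump of the Lindbladian with jump operators
$L_0$ and $L_{i,j}$. Explicitly, if the memories are in state $\varrho$, then outcome $o$ leaves
them in the subnormalized state $L_o\bar\varrho L_o$, where
\[
\bar\varrho=\int_0^\infty e^{-x(I+S)/2}\varrho\,e^{-x(I+S)/2}\,dx .
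\]
Since $\varrho=\bar\varrho+\frac12(S\bar\varrho+\bar\varrho S)$, every observable $O$ satisfies
\begin{equation}\label{eq:dynkin}
\sum_o\tr(OL_o\bar\varrho L_o)=\tr(\varrho O)+\tr(\bar\varrho\,\Lb(O)),\qquad
\Lb(O)=-\tfrac12\sum_{i,j}[L_{i,j},[L_{i,j},O]].
\end{equation}
We write $\varrho_t$ for the state at the start of round $t$, conditioned on all earlier $o_r$
and $d_r$.

\begin{algorithm}[ht]
\caption{Lazy Sample-Based Multiplicative Weight Update}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE Empty memory $i$ for every $i$ such that $2^i$ divides $t$. Define $\sigma_t$ by \eqref{eq:play}.
\STATE Apply the ideal measurement to the memories, and call the outcome $o_t$.
\IF{$o_t=0$}
\STATE Add an independent flat sample of $\sigma_t$ to each memory.
\STATE Set $Y_t\gets0$ and $c_t\gets1/2$.
\ELSE
\STATE Write $o_t=(i,j_t)$. Measure $\Pi$ on a fresh flat sample of $\sigma_t$. Set
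$d_t\gets1/\kappa$ if it accepts, and $d_t\gets0$ otherwise.
\STATE Set $Y_t\gets A_{j_t}-d_tI$ and $c_t\gets-1$.
\ENDIF
\ENDFOR
\STATE \textbf{return} the list of all $o_t$ and $d_t$. It determines
$\hat\rho\propto\sum_{t:o_t=0}\sigma_t$ and the empirical distribution $\hat y$ of the $j_t$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Convergence]\label{thm:conv}
With probability $1-O(1/\Lambda)$, Algorithm~\ref{alg} returns an $\eps$-approximate
equilibrium, and the average of $s_t$ over the rounds with $o_t=0$ is at least $1/8$.
\end{thm}

The ideal measurement involves the unknown numbers $\pi_{i,j}$. It can nevertheless be
simulated, because the clipping is almost never active.

\begin{thm}[Implementation]\label{thm:impl}
Suppose that the unitary $U$ of every flat sample costs $\tO(\sqrt T)$ queries. Then Line~3 can
be replaced by a circuit with $\tO(\sqrt m+T)$ queries, so that the output distribution of
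Algorithm~\ref{alg} changes negligibly in total variation.
\end{thm}

Theorems~\ref{thm:lazy}, \ref{thm:conv} and~\ref{thm:impl} are proved in
Appendices~\ref{app:regret}, \ref{app:conv} and~\ref{app:impl}. The last two rest on the
stability estimate of Appendix~\ref{app:stab}.

\section{Multi-Gibbs Sampling for Non-Diagonal Hamiltonians}\label{sec:gibbs}

It remains to produce flat samples. Let $\theta_*=\lceil\log n\rceil$. Choose regular functions
$g_0,\dots,g_{\theta_*}$ with $\sum_\theta g_\theta^2=1$ on $[0,\infty)$, where $g_\theta$ is
supported in $[\theta-1,\theta+1]$ for $\theta<\theta_*$, and $g_{\theta_*}$ is supported in
$[\theta_*-1,\infty)$. The functions $q_\theta(x)=e^{(\theta-1-x)/2}g_\theta(x)$ are regular, and
\begin{equation}\label{eq:slice}
\sum_\theta e^{-\theta}q_\theta(x)^2=e^{-1-x}\qquad(x\ge0).
\end{equation}
For $\theta<\theta_*$, let $f_\theta$ be a regular cutoff equal to $1$ on $(-\infty,\theta+1]$
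and to $0$ on $[\theta+2,\infty)$. Let $f_{\theta_*}=1$. Thus $f_\theta q_\theta=q_\theta$.

\begin{thm}[Multi-Gibbs sampling]\label{thm:gibbs}
There is a constant $\mu_*>0$ with the following property. Let $H$ be an $n\times n$ Hermitian
matrix with $\tr e^{-H}\le1$, and let $k\le\Lambda T$. For each $\theta$, one can produce $k$
independent copies of $\mu_*e^{-\theta}f_\theta(H)^2$, with negligible total error, using a
$\beta$-block-encoding of $H$ at most $\tO(\beta\sqrt n\,k^{3/4}+\beta k^{3/2})$ times.
\end{thm}

The proof is in Appendix~\ref{app:gibbs}. We now derive the main results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H_i=-\log(W_i/11)$. By Theorem~\ref{thm:lazy}, $\tr e^{-H_i}\le1$, and so $H_i\succeq0$. Both
$H_i$ and $\eta_iY_{[t_i',t)}$ have $\tO(2^{i/2})$-block-encodings that cost $O(1)$ queries.

To draw a flat sample of $\sigma_t$, choose the label $b=(i,\theta)$ uniformly, produce
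$\mu_*e^{-\theta}f_\theta(H_i)^2$, and let
\[
F_b=\sqrt{11e(K+1)(\theta_*+1)\kappa a_i/\mu_*}\;R_i\,q_\theta(H_i).
\]
On failure use a separate label with $F_b=0$. Flatness follows from $f_\theta q_\theta=q_\theta$,
and \eqref{eq:slice} gives $\sum_bF_b\tau_bF_b^\dag=\kappa\sigma_t$. The scalar in $F_b$ is
$O(\Lambda^{-1/2})$, and $1/(1-x)$ agrees with a regular function on $(-\infty,1/2]$. So $F$ has a
$1$-block-encoding that costs $\tO(\sqrt T)$ queries.

Whenever $W_i$ changes, we apply Theorem~\ref{thm:gibbs} to $H_i$ and every $\theta$, with
$k=(K+1)\ell_i$. This covers all requests in the next $\ell_i$ rounds. The total cost is
\[
\sum_{i=0}^K\frac T{\ell_i}\cdot\tO\Bigl(2^{i/2}\bigl(\sqrt n\,\ell_i^{3/4}+\ell_i^{3/2}\bigr)\Bigr)
=\tO\bigl(\sqrt n\,T^{5/4}+T^2\bigr).
\]
By Theorem~\ref{thm:impl}, the measurements cost $\tO(\sqrt m\,T+T^2)$. Since $T=\tO(1/\eps^2)$,
this is the claimed bound. Correctness follows from Theorem~\ref{thm:conv}.

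To prepare $\hat\rho$, choose a uniform round $t$ with $o_t=0$, draw one flat sample of
$\sigma_t$, and measure $\Pi$. An attempt costs $\tO(\sqrt n/\eps)$ queries. It succeeds with
probability at least $\kappa/8$, and then leaves $\mathbb C^n$ in the state $\hat\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sdp}]
This reduction is standard. We may truncate the $b_j$ so that $|b_j|\le R$. For a guess
$g\in[-R,R]$, consider the game on $\mathbb C^{n+1}$ with matrices $\frac12(b_jI/R-A_j\oplus0)$
and $\frac12(C\oplus0-gI/R)$. If $g\le\mathrm{OPT}$, its value is nonnegative.

Conversely, let $\rho$ have all payoffs at least $-\delta$, and let $X$ be $R$ times its
$n\times n$ block. Then $X$ violates each constraint by at most $2R\delta$, and
$\tr(CX)\ge g-2R\delta$. Weak duality gives $\mathrm{OPT}\ge g-4Rr\delta$.

Take $\delta=1/(8\gamma)$ and binary search over $g$, solving each game to accuracy $\delta/10$.
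The value is read off by estimating $\lambda_{\max}(A(\hat y))$, which takes $\tO(\sqrt n\gamma)$
queries by phase estimation and maximum finding~\cite{vAGGdW17}. There are $O(\log\gamma)$
games, and each fails with probability $O(1/\Lambda)$.
\end{proof}

\section{Discussion}

The cost of a quantum SDP solver need not be the number of rounds times the cost of a Gibbs
state. A learner can keep its expensive states fixed for a $1/\mathrm{polylog}$ fraction of the
whole run, and those states can be prepared in bulk.

Several questions remain. Is the exponent $2.5$ of the $\sqrt n$ term optimal? Can the term
$1/\eps^4$ be removed? It comes from two exact projections, one in Appendix~\ref{app:impl} and
one in Appendix~\ref{app:gibbs}. Finally, our constraint player outputs classical indices. Is
there a similar algorithm for games in which both players choose quantum states?

\begin{thebibliography}{vAGGdW17}\small
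\bibitem[AK16]{AK16} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{J.~ACM} 63(2), 2016.
\bibitem[ALO15]{ALO15} Z.~Allen-Zhu, Z.~Liao, and L.~Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{STOC}, 2015.
\bibitem[AR19]{AR19} S.~Aaronson and G.~Rothblum. Gentle measurement of quantum states and differential privacy. \emph{STOC}, 2019.
\bibitem[BDGV26]{BDGV26} F.~Brand\~ao, A.~Dalzell, A.~Gily\'en, and F.~Vasconcelos. Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302, 2026.
\bibitem[BGJ$^+$23]{BGJST23} A.~Bouland, Y.~Getachew, Y.~Jin, A.~Sidford, and K.~Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. \emph{ICML}, 2023.
\bibitem[BKL$^+$19]{BKL19} F.~Brand\~ao, A.~Kalev, T.~Li, C.~Lin, K.~Svore, and X.~Wu. Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning. \emph{ICALP}, 2019.
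\bibitem[BS17]{BS17} F.~Brand\~ao and K.~Svore. Quantum speed-ups for solving semidefinite programs. \emph{FOCS}, 2017.
\bibitem[BSS12]{BSS12} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J.~Comput.} 41(6), 2012.
\bibitem[CG26]{CG26} C.-F.~Chen and A.~Gily\'en. Efficiently estimating quantum thermal properties from exponentially fewer samples. arXiv:2603.16845, 2026.
\bibitem[COPW26]{COPW26} S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.
\bibitem[DGS15]{DGS15} A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem[GJLW23]{GJLW23} M.~Gao, Z.~Ji, T.~Li, and Q.~Wang. Logarithmic-regret quantum learning algorithms for zero-sum games. \emph{NeurIPS}, 2023.
\bibitem[GK95]{GK95} M.~Grigoriadis and L.~Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper.\ Res.\ Lett.} 18(2), 1995.
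\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H.~Low, and N.~Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.
\bibitem[Ham22]{Ham22} Y.~Hamoudi. Preparing many copies of a quantum state in the black-box model. \emph{Phys.\ Rev.~A} 105, 062440, 2022.
\bibitem[HKOT23]{HKOT23} J.~Haah, R.~Kothari, R.~O'Donnell, and E.~Tang. Query-optimal estimation of unitary channels in diamond distance. \emph{FOCS}, 2023.
\bibitem[HLLZ26]{HLLZ26} Z.~Hao, X.~Li, Q.~Liu, and W.~Zhan. More is less: optimal security for Haar quantum money and more. arXiv:2609.40184, 2026.
\bibitem[KvE15]{KvE15} W.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
\bibitem[Nea03]{Nea03} R.~Neal. Slice sampling. \emph{Ann.\ Statist.} 31(3), 2003.
\bibitem[Tro12]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.} 12, 2012.
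\bibitem[vAG19a]{vAG19a} J.~van Apeldoorn and A.~Gily\'en. Improvements in quantum SDP-solving with applications. \emph{ICALP}, 2019.
\bibitem[vAG19b]{vAG19b} J.~van Apeldoorn and A.~Gily\'en. Quantum algorithms for zero-sum games. arXiv:1904.03180, 2019.
\bibitem[vAGGdW17]{vAGGdW17} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling, and R.~de Wolf. Quantum SDP-solvers: better upper and lower bounds. \emph{FOCS}, 2017.
\end{thebibliography}

\appendix

\section{Regret Bounds of the Two Players}\label{app:regret}

A superscript $+$ denotes the value of a quantity at the end of round $t$. That is, $t$ is
replaced by $t+1$, while $t_i$ and $t_i'$ are unchanged and no memory is emptied. Let
\[
\Psi_i=a_i\tr(W_iR_i),\qquad \sigma_{t,i}=a_iR_iW_iR_i,\qquad z_i=\sum_j\pi_{i,j}.
\]
Both $\Psi_i$ and $z_i$ equal $2^i/T$ at the start of a block of level $i$. In the analysis we
\emph{halt} after the first round in which some $\Psi_i^+>4$ or some $z_i^+>e^5$. For
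Theorem~\ref{thm:lazy} only the first rule is used. We will show that halting has negligible
probability.

Every interval $\mathcal I$ is a disjoint union of blocks, with at most two of each level.
Moreover,
\begin{equation}\label{eq:dyadic}
\sum_{i:\,2^i\le|\mathcal I|}\frac{2\Lambda}{\eta_i}\le7\Lambda\sqrt{|\mathcal I|/\nu},
\qquad \sum_{i=0}^K\frac1{\eta_i}\le4\sqrt{T/\nu}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
We show by induction that $0\prec R_i\preceq2I$ and $\Psi_i\le4$ in every executed round. Suppose
that this holds up to round $t$.

We have $\eta_i\norm{Y_t}\le\eta_i/\kappa\le\Lambda^{-7}$, so $R_i^+\succ0$. The Golden--Thompson
inequality and the bound $e^x\le1/(1-x)$ for $x<1$ give
\begin{equation}\label{eq:gt}
a_i^+\frac{2^i}{Tn}\tr\exp\bigl(\eta_iY_{[t_i,t+1)}\bigr)\le\Psi_i^+ .
\end{equation}
Hence moving the checkpoint $t_i'$ inside a block cannot increase $\Psi_i$. If we do not halt,
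then $\Psi_i\le4$ in round $t+1$. By \eqref{eq:gt}, every completed block $\mathcal B$ of level
$i$ has $\eta_i\lambda_{\max}(Y_{\mathcal B})\le\log(4eTn)\le\Lambda$. By \eqref{eq:dyadic}, the
claimed bound on $Y_{\mathcal I}$ holds for all $\mathcal I\subseteq[0,t+1)$. The interval that
defines $R_i$ in round $t+1$ has length at most $2^i/\Lambda^3$, so on it
$\eta_i\lambda_{\max}(Y_{\mathcal I})\le7/\sqrt\Lambda\le1/2$. This completes the induction.

At a checkpoint $R_i=I$, so $a_i\tr W_i\le4$ throughout, and $\tr W_i\le4e<11$. By
Cauchy--Schwarz and $R_i\preceq2I$,
\begin{equation}\label{eq:trace}
\Psi_i^2/4\le\tr\sigma_{t,i}\le2\Psi_i\le8 .
\end{equation}
In particular $s_t\le8(K+1)\le\Lambda$.

Let $E=\eta_iR_i^{1/2}Y_tR_i^{1/2}$, so that $\norm E\le2\eta_i/\kappa$. Then
\[
R_i^+=R_i^{1/2}(I-E)^{-1}R_i^{1/2}\preceq(1+8\eta_i^2/\kappa^2)R_i+\eta_iR_iY_tR_i .
\]
We have $8\eta_i^2/\kappa^2=8\Lambda^{-14}2^{-i}$ and $\eta_i|\tr(\sigma_{t,i}Y_t)|\le\Psi_i/4$. So
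the damping factor $a_i^+/a_i\le1-2^{-i-1}$ absorbs the second-order term, and
\begin{equation}\label{eq:step}
\Psi_i^+\le\Psi_i+\eta_i\tr(\sigma_{t,i}Y_t).
\end{equation}
Summing over the at most $T/2^i$ blocks of level $i$ gives
$\sum_t\tr(\sigma_{t,i}Y_t)\ge-1/\eta_i$. The bound on $\sum_t\tr(\sigma_tY_t)$ now follows from
\eqref{eq:dyadic}.

It remains to bound the probability of halting. If $\Psi_i\ge2$, then $s_t\ge1$ by
\eqref{eq:trace}, so the conditional mean of $Y_t$ is negative semidefinite. Thus the numbers
$\eta_i\tr(\sigma_{t,i}Y_t)\mathbf 1[\Psi_i\ge2]$ are supermartingale differences of size at most
$8\eta_i/\kappa$. Suppose $\Psi_i^+>4$, and consider the last earlier round of the block with
$\Psi_i<2$. By \eqref{eq:step}, the differences after that round sum to more than $1$. For a
fixed subinterval of a block, Azuma's inequality bounds the probability of this by
$e^{-\Omega(\kappa^2/\nu)}$. A union bound finishes the proof.
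\end{proof}

For the constraint player, let $u_{j,t}=\frac12-\kappa\tr(\sigma_tA_j)$ if $o_t=0$, and
$u_{j,t}=-1$ otherwise. By the definition of $\pi_{i,j}$,
\begin{equation}\label{eq:pi}
\log(\pi_{i,j}^+/\pi_{i,j})=\eta_iu_{j,t}-2^{-i}+O(\eta_i^2),\qquad
\log(\pi_{i,j}^+/\pi_{i,j})\le\eta_ic_t .
\end{equation}

\begin{lmm}\label{lem:y}
Algorithm~\ref{alg} halts with negligible probability. Until it halts, we have
$\tr\bar\varrho_t=\Omega(1/\Lambda)$, and
$\sum_{t\in\mathcal I}u_{j,t}\le7\Lambda\sqrt{|\mathcal I|/\nu}$ for all $j$ and all intervals
$\mathcal I$.
\end{lmm}

\begin{proof}
We have $e^{-3}z_iI\preceq S_i\preceq e^3z_iI$. Outcome $0$ has probability $\tr\bar\varrho_t$, and
the other outcomes have total probability $\tr(\bar\varrho_tS)$. Therefore
$\tr\bar\varrho_t\ge1/(1+\norm S)=\Omega(1/\Lambda)$.

If $\log z_i\ge3$, then $S\succeq I$, so $c_t$ has nonpositive conditional mean. By
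\eqref{eq:pi}, $\log z_i^+\le\log z_i+\eta_ic_t$. The Azuma argument above shows that
$\log z_i^+>5$ has negligible probability.

Finally, \eqref{eq:pi} and $\pi_{i,j}^+\le e^5$ give
$\eta_i\sum_{t\in\mathcal B}u_{j,t}\le\log(Tm)+7\le\Lambda$ for every completed block
$\mathcal B$ of level $i$. Now apply \eqref{eq:dyadic}.
\end{proof}

\section{Stability of the Memories}\label{app:stab}

Fix a level $i$, and write $\eta,C_j,\pi_j$ for $\eta_i,C_{i,j},\pi_{i,j}$. The memory has at most
$2^i=\nu/\eta^2$ registers. Vectors may include further systems, on which our operators act
trivially.

Call an operator \emph{collective} if it is a sum of Hermitian operators of norm at most $\eta$,
one on each register. For any sum $E=\sum_rE_r$ of one-register operators, put
$|E|=\sum_r\norm{E_r}$, which bounds $\norm E$. For collective $C$ and $D$ and real $x$,
\begin{equation}\label{eq:comm}
|[C,D]|\le2\nu,\qquad |[C,E]|\le2\eta|E|,\qquad |e^{-\ii xD}Ce^{\ii xD}-C|\le2\nu|x|.
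\end{equation}
Let $p=\Lambda^4$, so that $\eta p^2\le\Lambda^{-2}$. Let
$\norm\xi_C=\max_{0\le q\le p}\norm{C^q\xi}$. Its square is within a factor $2$ of
$\avg{\xi,(I+C^{2p})\xi}$.

\begin{lmm}\label{lem:young}
Let $C$ and $D$ be collective.
\begin{itemize}
\item[(a)] $\norm{e^{\ii xD}\xi}_C\le2(1+2\nu|x|)^p\norm\xi_C$.
\item[(b)] If $Z$ is a product of $p$ factors, at most two equal to $D$ and the rest equal to
$C$, then $\norm{Z\xi}\le8(\norm\xi_C+2^{-p}\norm\xi_D)$.
\end{itemize}
\end{lmm}

\begin{proof}
(a) By \eqref{eq:comm}, $\norm{C^qe^{\ii xD}\xi}=\norm{(C+E)^q\xi}$ with $|E|\le2\nu|x|$. In a
monomial with $l$ factors $E$, move the factors $C$ to the right one at a time. Each either
reaches the right end or is absorbed into a commutator with one of the $l$ other factors. So the
monomial contributes at most $(1+2\eta l)^p|E|^l\norm\xi_C\le2|E|^l\norm\xi_C$. Summing over
monomials proves (a).

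(b) Let $\mu_q$ be the maximum of $\norm{Z\xi}$ over products $Z$ with at most $p-q$ factors $C$
and at most $q$ factors $D$. Thus $\mu_0=\norm\xi_C$ and $\mu_p=\norm\xi_D$. We claim that
\begin{equation}\label{eq:logconvex}
\mu_q^2\le e^{\delta}\mu_{q-1}\mu_{q+1}\qquad(0<q<p),\qquad\text{with }\delta=O(p\nu).
\end{equation}
Let $Z$ attain $\mu_q$. If $Z=I$ the claim is clear. If $Z$ is a power of one letter, it follows
from Cauchy--Schwarz.

Suppose that $Z$ contains both letters. Swapping two adjacent factors changes $Z\xi$ by a vector
$\pm Z_1[C,D]Z_2\xi$. Moving the commutator to the left end, as in (a), bounds its norm by
$2\nu(1+2\eta)^p\mu_q\le4\nu\mu_q$. At most $2p$ swaps bring $Z$ to the form $CDZ_0$. With
$\zeta=Z_0\xi$, we obtain
\[
(1-8p\nu)^2\mu_q^2\le\norm{CD\zeta}^2
=\avg{C^2\zeta,D^2\zeta}+\avg{\zeta,[D,C]CD\zeta}+\avg{C\zeta,[D,C]D\zeta}
\le\mu_{q-1}\mu_{q+1}+4\nu\mu_q^2 .
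\]
This proves \eqref{eq:logconvex}. So $\log\mu_q+\delta q^2/2$ is convex in $q$. For $q\le2$ this
gives $\mu_q\le e^{\delta p}\mu_0^{1-q/p}\mu_p^{q/p}\le8\max\{\mu_0,2^{-p}\mu_p\}$.
\end{proof}

For nonempty words $w$ over $[m]$, define $C_w$ recursively by
$C_{jw}=\frac{\ii}{2\eta}[C_j,C_w]$. Every $C_w$ is collective. Its term on register $r$ has mean
zero in $\tau_r$. For one-letter words this holds by centering. For longer words it holds because
$\tau_r$ commutes with $X_{i,j,r}$. This is the only use of flatness. Define
\[
O_w=I+C_w^{2p},\qquad \Phi_i=\sum_w(2m)^{-|w|}O_w .
\]
The series converges in norm and $\Phi_i\succeq I$. For an empty memory, $\Phi_i=I$.

\begin{lmm}[Stability]\label{lem:stab}
In every executed round,
\[
\Lb(\Phi_i)\preceq O(p^2\eta^2)\,\Phi_i,\qquad \Lb(S_i)\preceq O(\eta^2)\,(S_i+2^{-p}\Phi_i).
\]
Moreover, $\E\tr(\bar\varrho_t\Phi_i)\le2$ for all $t$, where we set $\bar\varrho_t=0$ after
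halting.
\end{lmm}

\begin{proof}
The other levels act on other memories. So, for $O$ acting on memory $i$, we have
$\Lb(O)=-\frac12\sum_j\pi_j[\chi(C_j),[\chi(C_j),O]]$, and $\sum_j\pi_j\le e^5$.

In an eigenbasis of $C_j$, the double commutator multiplies the entry between eigenvalues
$\lambda,\lambda'$ by $(\chi(\lambda)-\chi(\lambda'))^2$. Write
$\frac{\chi(\lambda)-\chi(\lambda')}{\lambda-\lambda'}=\int_0^1\chi'(u\lambda+(1-u)\lambda')\,du$,
expand $\chi'$ as a Fourier integral, and square. This gives a fixed complex measure $\mu$ with
\begin{equation}\label{eq:fourier}
[\chi(C_j),[\chi(C_j),O]]=\iint e^{\ii xC_j}[C_j,[C_j,O]]e^{\ii x'C_j}\,d\mu(x,x'),
\end{equation}
such that $\iint e^{b\sqrt{|x|+|x'|}}\,d|\mu|=O(1)$ for some constant $b>0$.

\emph{First inequality.} The operator $[C_j,[C_j,O_w]]$ is $-4\eta^2$ times a sum of $(2p)^2$
products of $2p$ factors. In each product all factors equal $C_w$, except for two factors
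$C_{jw}$ or one factor $C_{jjw}$. Take the expectation of \eqref{eq:fourier} in a vector, and split
each product in the middle by Cauchy--Schwarz. Apply Lemma~\ref{lem:young}(b) and then (a) to both
halves. The factors $(1+2\nu|x|)^p\le e^{p\sqrt{2\nu|x|}}$ integrate to $O(1)$, because
$p\sqrt\nu=\Lambda^{-6}$. Hence
\[
\pm[\chi(C_j),[\chi(C_j),O_w]]\preceq O(p^2\eta^2)\bigl(O_w+4^{-p}O_{jw}+4^{-p}O_{jjw}\bigr).
\]
Multiply by $(2m)^{-|w|}$, sum over $w$, and use $4^{-p}\le(2m)^{-2}$.

\emph{Second inequality.} Expand $\chi(C_l)^2-I$ as a Fourier integral of the operators
$e^{\ii\phi C_l}$. By Duhamel's formula, $[C_j,[C_j,e^{\ii\phi C_l}]]$ is an integral, of total
weight $O(\eta^2(|\phi|+\phi^2))$, of terms $VC_{jjl}V'$ and $VC_{jl}V'C_{jl}V''$. Here $V,V',V''$
have the form $e^{\ii\phi'C_l}$ with $|\phi'|\le|\phi|$. By \eqref{eq:comm}, every collective $D$
satisfies $\norm{DVe^{\ii xC_j}\xi}\le\norm{D\xi}+2\nu(|\phi|+|x|)\norm\xi$. So \eqref{eq:fourier}
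gives
\[
\pm[\chi(C_j),[\chi(C_j),\chi(C_l)^2]]\preceq O(\eta^2)(I+C_{jl}^2+C_{jjl}^2)
\preceq O(\eta^2)(I+2^{-p}\Phi_i).
\]
The last step uses $x^2\le4+4^{1-p}x^{2p}$ and $(2m)^3\le2^p$. Multiply by $\pi_j\pi_l$, sum, and
use $z_iI\preceq e^3S_i$.

\emph{The expectation.} Let $y$ be the mean of $\Phi_i$ just after the measurement in round $t$.
The contribution of outcome $0$ shows that $\tr(\bar\varrho_t\Phi_i)\le y$. By \eqref{eq:dynkin}
and the first inequality, $y\le\tr(\varrho_t\Phi_i)+O(p^2\eta^2)y$.

Adding a register replaces $C_w$ by $C_w+X$, where $X$ acts on the new register, has mean zero,
and has norm at most $\eta$. By the binomial theorem, the mean of $O_w$ then grows by a factor of
at most $1+O(p^2\eta^2)$. So over a block the mean of $\Phi_i$ grows from $1$ to at most
$e^{O(p^2\nu)}\le2$.
\end{proof}

\section{Convergence of the Algorithm}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
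Let $\Gamma=\Lambda\sqrt{T/\nu}$. For operators $O_t$ determined by the past, write
$\avg O=\E\sum_t\tr(\bar\varrho_tO_t)$. For scalars $f_t$, the quantity $\avg f$ is the expected sum
of $f_t$ over the rounds with $o_t=0$, and $\avg{fS}$ is the expected sum over the other rounds.
Let $P_t=\sum_{i,j}\tr(\sigma_tA_j)L_{i,j}^2$. The payoff sums below are bounded by
$e^{O(\Lambda)}$, so halting affects their expectations negligibly.

\emph{Step 1: the potential of the constraint player.} Let $V=\sum_iS_i/\eta_i$. Suppose $o_t=0$.
By Taylor's theorem, averaging $\chi(C_{i,j}^+)^2$ over the new register gives
$\chi(C_{i,j})^2+O(\eta_i^2)$. Since $\chi^2\ge e^{-3}$ and $\eta_i^2=\nu2^{-i}$, equation
\eqref{eq:pi} shows that the average of $S_i^+$ is at most
$\sum_j(1+\eta_iu_{j,t}-2^{-i}/4)L_{i,j}^2$. If $o_t\ne0$, then
$S_i^+=e^{-\eta_i-2^{-i}}S_i\preceq(1-\eta_i)S_i$. So the conditional mean of $V^+$ is at most
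\[
\tr\Bigl[\bar\varrho_t\Bigl(V+\frac S2-\kappa P_t-\sum_i\frac{\eta_i}{4\nu}S_i
+\sum_{i,j}L_{i,j}(V-S)L_{i,j}\Bigr)\Bigr].
\]
By \eqref{eq:dynkin} and the identity $\sum_{i,j}L_{i,j}SL_{i,j}=S^2+\Lb(S)$, this equals
\[
\tr(\varrho_tV)+\tr\Bigl[\bar\varrho_t\Bigl(\frac S2-\kappa P_t-S^2
+\sum_i\Bigl((\eta_i^{-1}-1)\Lb(S_i)-\frac{\eta_i}{4\nu}S_i\Bigr)\Bigr)\Bigr].
\]
By Lemma~\ref{lem:stab}, the sum over $i$ is at most $O(2^{-p})\sum_i\Phi_i$, which has negligible
mean. We have $V\succeq0$. The starts of blocks add at most $\sum_i1/\eta_i$ to $V$ in total.
Hence
\[
\avg{S^2+\kappa P-S/2}\le O(\Gamma).
\]
Since $d_t$ has mean $s_t$, Theorem~\ref{thm:lazy} gives $\avg{P-s^2S}\ge-O(\Gamma)$. Therefore
\begin{equation}\label{eq:diss}
\avg{S^2+\kappa s^2S-S/2}\le O(\Gamma).
\end{equation}

\emph{Step 2: the two halves of the gap.} Let $N$ and $Z$ count the rounds with $o_t=0$ and
$o_t\ne0$, and let $\Sigma=\sum_{t:o_t=0}s_t$. Let
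\[
g_1=\lambda_{\max}(A(\hat y))-v,\qquad g_2=v-\min_j\tr(A_j\hat\rho).
\]
Both lie in $[0,1]$; if $N=0$ or $Z=0$, choose the missing strategy arbitrarily. Taking
$\mathcal I=[0,T)$ in Theorem~\ref{thm:lazy} and Lemma~\ref{lem:y} gives
\begin{equation}\label{eq:two}
(v+g_1)Z\le\sum_{t:o_t\ne0}d_t+7\Gamma,\qquad N/2-\kappa(v-g_2)\Sigma-Z\le7\Gamma .
\end{equation}
Taking expectations,
\begin{equation}\label{eq:gaps}
\E[g_1Z]\le\avg{(s-v)S}+O(\Gamma),\qquad
\kappa\,\E[g_2\Sigma]\le\avg{S-\tfrac12+\kappa vs}+O(\Gamma).
\end{equation}

\emph{Step 3: combining the bounds.} Put $u=\frac12-\kappa v^2$. Expanding both sides verifies
that
\begin{multline*}
\bigl(S^2+\kappa s^2S-S/2\bigr)-\kappa v(s-v)S-u\bigl(S-\tfrac12+\kappa vs\bigr)\\
=(S-u)^2+\kappa s(s-v)(S-u)+\kappa u(s-v)^2 .
\end{multline*}
Completing the square and using $\kappa s^2\le1/\Lambda$, we see that the right side is at least
$\frac\kappa4(s-v)^2I$. Let $\Delta=\sum_{t:o_t=0}(s_t-v)^2$. Then \eqref{eq:diss} and
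\eqref{eq:gaps} give
\[
\E[g_1Z+g_2\Sigma+\Delta]=O(\Gamma/\kappa).
\]
Since $s+(s-v)^2\ge v-\frac14\ge\frac14$, we have $\Sigma+\Delta\ge N/4$. By \eqref{eq:two} and
$\kappa\Sigma\le N/4$, we have $Z\ge N/4-7\Gamma$. It follows that
\[
\E[(g_1+g_2)N+\Delta]=O(\Gamma/\kappa)=O(\Lambda^{14}\sqrt T).
\]
By Lemma~\ref{lem:y} and Azuma's inequality, $N=\Omega(T/\Lambda)$ except with negligible
probability. Recall that $\sqrt T\ge\Lambda^{16}/\eps$. Markov's inequality now shows that, with
probability $1-O(1/\Lambda)$, we have $g_1+g_2\le\eps$ and $\Delta\le N/8$. The latter implies
$\Sigma\ge N/8$.
\end{proof}

\section{Implementing the Measurement}\label{app:impl}

This section proves Theorem~\ref{thm:impl}. One use of a filter $F_r$ costs $\tO(\sqrt T)$
queries, so the filters must stay outside the search over $j$. We therefore search with
unfiltered observables, and project back onto the range of $J$ afterwards.

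\subsection{Hints}

Fix a level $i$ and drop it from the notation where possible. Let $n_j$ be the number of outcomes
$(i,j)$ in the last $\ell_i$ rounds, and put
\[
h_j=\Lambda^4\Bigl(\frac1m+\frac{n_j+1}{\ell_i}\Bigr),\qquad\text{so that}\qquad
\sum_jh_j=\tO(1+m/2^i).
\]

\begin{lmm}\label{lem:hint}
Except with negligible probability, $\pi_j\le h_j$ for all $j$ throughout Algorithm~\ref{alg}.
\end{lmm}

\begin{proof}
Let $\max\{t_i,t-\ell_i\}\le r\le t$. Then $\pi_j(t)\le e\,\pi_j(r)$. For $\ell_i=1$ this is clear
from \eqref{eq:pi}. Otherwise it follows from \eqref{eq:pi} and Lemma~\ref{lem:y}.

If $t-t_i<\ell_i$, we get $\pi_j(t)\le e/m$. If not, each of the last $\ell_i$ rounds had outcome
$(i,j)$ with conditional probability at least
$e^{-3}\pi_j(r)\tr\bar\varrho_r=\Omega(\pi_j(t)/\Lambda)$. Let $Q$ be the sum of these conditional
probabilities. The usual exponential supermartingale gives $\E e^{Q/2-n_j}\le1$. Hence
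$Q\le2n_j+\Lambda^2$ except with negligible probability. A union bound completes the proof.
\end{proof}

\subsection{The Circuit}

Write $J=\bigotimes_rJ_r$ for the encoding of the whole memory. On the encoded registers, let
\[
\widetilde X_{j,r}=-\eta\,\Pi\otimes A_j,\qquad \widetilde B_j=\sum_r\widetilde X_{j,r},\qquad
\widetilde C_j=\widetilde B_j-\sum_rx_{i,j,r}I .
\]
By \eqref{eq:X},
\begin{equation}\label{eq:compress}
J^\dag e^{\widetilde C_j/2}J=e^{C_j/2}.
\end{equation}
Let $\varphi$ be regular, equal to $e^{x/2}$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Let
$\omega$ be a regular cutoff, equal to $1$ on $[0,2e^8]$ and to $0$ beyond $4e^8$. Define
\[
M_j=\sqrt{h_j}\,\varphi\bigl(\widetilde B_j+\log(w_i/h_j)\bigr),\qquad
M=\sum_j\ket j\otimes M_j,\qquad \widehat L=J^\dag M\,\omega(M^\dag M)J .
\]
These operators involve only known numbers. We use $\widehat L$ in place of
$L=\sum_j\ket j\otimes L_j$.

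Controlled on $j$, the argument of $\varphi$ has an $\tO(2^{i/2})$-block-encoding that costs $O(1)$
queries: select a register in superposition and apply the oracle to it. So $M$ has an
$O((\sum_jh_j)^{1/2})$-block-encoding that costs $\tO(2^{i/2})$ queries. By Lemma~\ref{lem:qsvt},
an $O(1)$-block-encoding of $M\omega(M^\dag M)$ costs
\[
\tO\bigl(2^{i/2}\sqrt{1+m/2^i}\bigr)=\tO(\sqrt m+\sqrt T).
\]

The matrix $\sum_r\ket r\otimes(I-J_rJ_r^\dag)$ has a $\sqrt T$-block-encoding that costs
$\tO(\sqrt T)$ queries. Its kernel is the range of $J$, and its nonzero singular values are at
least $1$. So $JJ^\dag$ costs $\tO(T)$ queries. Hence $J\widehat LJ^\dag$, which is $\widehat L$
acting on the stored memory, has an $O(1)$-block-encoding that costs $\tO(\sqrt m+T)$ queries.

Stack $I$ and the operators $\widehat L$ of all levels into one column $\widehat{\mathbf L}$, and
write $\widehat{\mathbf L}^\dag\widehat{\mathbf L}=I+\widehat S$. The map
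\[
\widehat{\mathcal V}=\int_0^\infty\ket x\otimes\widehat{\mathbf L}\,e^{-x(I+\widehat S)/2}\,dx
\]
is an isometry. Restricting $x$ to a fine grid in $[0,\Lambda^2]$ causes negligible error. Prepare
the register $x$ with amplitudes $e^{-x/2}$, and apply Lemma~\ref{lem:qsvt} with a Gaussian to
obtain $e^{-x\widehat S/2}$. This gives an $\tO(1)$-block-encoding of $\widehat{\mathcal V}$. By
Lemma~\ref{lem:qsvt} again, $\widehat{\mathcal V}$ can be applied with $\tO(\sqrt m+T)$ queries.

The circuit applies $\widehat{\mathcal V}$, discards $x$, and measures the outcome register. The
ideal measurement arises in the same way from the isometry $\mathcal V$ built from the operators
$L$.

\subsection{Accuracy}

\begin{lmm}\label{lem:close}
In an executed round with $\pi_j\le h_j$ for all $j$, the norms $\norm{(\widehat L-L)\xi}$ and
$\norm{(\widehat L^\dag\widehat L-L^\dag L)\xi}$ are at most a negligible multiple of
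$\avg{\xi,\Phi_i\xi}^{1/2}$, for every vector $\xi$.
\end{lmm}

\begin{proof}
Normalize so that $\avg{\xi,\Phi_i\xi}=1$. Then $\norm\xi\le1$, and for every $l$,
\begin{equation}\label{eq:tail0}
\norm{\mathbf 1[|C_l|>3/2]\,\xi}\le(2/3)^p\sqrt{2m}=e^{-\Omega(\Lambda^4)}.
\end{equation}

We first show that this tail bound is nearly preserved by $J$, $\chi(C_j)$ and
$\chi(\widetilde C_j)$. Let $\lambda=\nu^{-1/2}=\Lambda^{10}$, so that $\lambda\eta\le1$. On one
register, $J_r^\dag\widetilde X_{l,r}J_r=X_{i,l,r}+O(\eta^2)$. So the first-order terms cancel in
\[
\norm{e^{\mp\lambda X_{i,l,r}}J_r^\dag e^{\pm2\lambda\widetilde X_{l,r}}J_re^{\mp\lambda X_{i,l,r}}}
\le1+O(\lambda^2\eta^2).
\]
Multiplying over registers gives
\begin{equation}\label{eq:Jloc}
\norm{e^{\pm\lambda\widetilde C_l}Je^{\mp\lambda C_l}}=O(1).
\end{equation}
Next, $e^{\pm\lambda C_l}C_je^{\mp\lambda C_l}$ differs from $C_j$ by $O(\lambda\nu)$ in norm. Hence
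$\norm{e^{\pm\lambda C_l}e^{\ii xC_j}e^{\mp\lambda C_l}}=O(1)$ for $|x|\le\lambda$. The frequencies
$|x|>\lambda$ contribute $e^{-\Omega(\Lambda^5)}$ to $\chi(C_j)$. The same statements hold with
tildes. So, for each $W\in\{J,\chi(C_j),\chi(\widetilde C_j)\}$ and $u\ge0$,
\[
\bigl\lVert\mathbf 1[|C_l|>u+\Lambda^{-5}]\;W\;\mathbf 1[|C_l|\le u]\bigr\rVert\le e^{-\Omega(\Lambda^5)},
\]
where $C_l$ is read as $\widetilde C_l$ on the encoded space.

Call $\zeta$ \emph{reachable} if it is obtained from $\xi$ by at most $3\Lambda^2$ such operators
$W$. By \eqref{eq:tail0} and induction, the component of a reachable vector with $|C_l|>7/4$ has
norm $e^{-\Omega(\Lambda^4)}$, for every $l$. Let $\widetilde L_j=\sqrt{\pi_j}\,\chi(\widetilde C_j)$.
We draw three conclusions.

(i) Since $\pi_j\le h_j$, the operators $M_j$ and $\widetilde L_j$ agree where
$|\widetilde C_j|\le2$. So $\norm{(M_j-\widetilde L_j)\zeta}\le e^{-\Omega(\Lambda^4)}$ for every
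reachable encoded vector $\zeta$.

(ii) We have $|\chi(x)-e^{x/2}|\le O(e^{\lambda(|x|-2)})$ for all $x$. By \eqref{eq:Jloc}, on vectors
with $|C_j|\le7/4$ the operator $\chi(\widetilde C_j)J$ is within $O(e^{-\lambda/4})$ of
$e^{\widetilde C_j/2}J$. By \eqref{eq:compress}, $J^\dag\widetilde L_jJ\zeta$ is therefore negligibly
close to $L_j\zeta$ for every reachable unencoded vector $\zeta$.

(iii) Let $\zeta$ be $J\xi$ or $\chi(\widetilde C_j)J\chi(C_j)\xi$, and let $d=\Lambda^2$. Expand
$(M^\dag M)^d\zeta=(\sum_jM_j^2)^d\zeta$, and replace each $M_j$ by $\widetilde L_j$ from right to
left. By (i), the total error is at most $e^{O(\Lambda^3)-\Omega(\Lambda^4)}$. Since
$\norm{\sum_j\widetilde L_j^2}\le e^8$, we get $\norm{(M^\dag M)^d\zeta}=O(e^{8d})$. Hence
$\norm{\zeta-\omega(M^\dag M)\zeta}=O(2^{-d})$.

Write $\approx$ for equality up to negligible error, and note that $\norm M\le e^{O(\Lambda)}$. By
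(i)--(iii),
\[
\widehat L\xi\approx J^\dag MJ\xi\approx L\xi,\qquad
\widehat L^\dag\widehat L\xi\approx\widehat L^\dag L\xi
\approx J^\dag\omega(M^\dag M)\sum_j\widetilde L_jJL_j\xi\approx\sum_jL_j^2\xi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impl}]
Let $\xi$ purify the ideal state $\varrho_t$. Put $\xi_x=e^{-x(I+S)/2}\xi$ and
$\hat\xi_x=e^{-x(I+\widehat S)/2}\xi$. Duhamel's formula gives
\[
\norm{\hat\xi_x-\xi_x}\le\frac12\int_0^xe^{-(x-x')/2}\norm{(\widehat S-S)\xi_{x'}}\,dx'.
\]
By Young's convolution inequality,
$\int\norm{\hat\xi_x-\xi_x}^2dx\le\int\norm{(\widehat S-S)\xi_x}^2dx$. Also
$\int\avg{\xi_x,\Phi_i\xi_x}\,dx=\tr(\bar\varrho_t\Phi_i)$. So, when the hints are valid,
Lemma~\ref{lem:close} shows that $\norm{(\widehat{\mathcal V}-\mathcal V)\xi}^2$ is at most a
negligible multiple of $\sum_i\tr(\bar\varrho_t\Phi_i)$. By Lemma~\ref{lem:stab}, this has negligible
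expectation.

Now consider the hybrid processes that use the ideal measurement in the first $t$ rounds and the
circuit afterwards. By the above and Lemmas~\ref{lem:y} and~\ref{lem:hint}, consecutive hybrids are
negligibly close. Summing over $t$ proves the theorem.
\end{proof}

\section{Details and Proofs of Multi-Gibbs Sampling}\label{app:gibbs}

We need tomography in operator norm with $\tO(d^2)$ queries. This rate is known for
unitaries~\cite{HKOT23}. We include a short proof of the version we use.

\begin{lmm}\label{lem:tomo}
With $\tO(d^2)$ uses of an $O(1)$-block-encoding of a Hermitian $d\times d$ matrix $W$, one can find
a Hermitian $\widehat W$ with $\norm{\widehat W-W}\le1/20$, except with negligible probability.
\end{lmm}

\begin{proof}
Let $b=O(1)$ be the normalization, and let $\ket u$ be the uniform superposition. For a uniform
$x\in[d]$, produce the subnormalized vector $(\ket0\ket u+\ket1W\ket x/b)/\sqrt2$. Measure the first
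qubit in the Hadamard basis and the second register in the standard basis. The outcome $(\pm,y)$
has probability $\frac14|d^{-1/2}\pm W_{yx}/b|^2$. Let $Z=\pm b\,d^{3/2}\ket y\bra x$, and let $Z=0$
on failure.

The mean of $Z$ is the entrywise real part of $W$. We have $\norm Z=O(d^{3/2})$. Each value of $x$,
and each value of $y$, has probability at most $1/d$. So $\E ZZ^\dag$ and $\E Z^\dag Z$ have norm
$O(d^2)$. By the matrix Bernstein inequality~\cite{Tro12}, the average of $N$ samples has error
above $1/40$ with probability at most $2d\,e^{-\Omega(N/d^2)}$. Estimate the imaginary part in the
same way, and take the Hermitian part of the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
For $\theta=\theta_*$ the target is a known multiple of the identity, and no query is needed. Let
$\theta<\theta_*$, $r=e^{\theta+5}$ and $\ell=\lceil\sqrt k\rceil$. Since $\tr e^{-H}\le1$, at most $r$
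eigenvalues of $H$ are at most $\theta+5$. It suffices to produce a known constant multiple of
$f_\theta(H)^2/r$, since the constant can be lowered by rejecting at random.

\emph{The case $r\ge\ell$.} The vector $r^{-1/2}\sum_xf_\theta(H)\ket x\otimes\ket x$ has norm at
most $1$, and its reduced state is $f_\theta(H)^2/r$. Viewed as a one-column matrix, it has an
$O(1+\sqrt{n/r})$-block-encoding that costs $\tO(\beta)$. By Lemma~\ref{lem:qsvt}, each copy costs
$\tO(\beta(1+\sqrt{n/\ell}))$, which is within the claimed bound.

\emph{The case $r<\ell$.} We use three preprocessing steps and then sample.

\emph{Step 1: compress.} Let $E=f(H)$, where $f$ is a regular cutoff equal to $1$ on
$(-\infty,\theta+4]$ and to $0$ on $[\theta+5,\infty)$. Then $E$ has rank at most $r$. Let
$d=\min\{n,\Lambda^3\ell\}$, let $U\colon\mathbb C^d\to\mathbb C^n$ be a Haar-random isometry, and put
$G=\sqrt{n/d}\,EU$.

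For a fixed unit vector $\xi$, the Johnson--Lindenstrauss lemma says that
$\frac nd\norm{U^\dag\xi}^2\in[0.9,1.1]$ except with probability $e^{-\Omega(d)}$. For $d=n$ this
always holds. A union bound over a net of size $e^{O(r)}$ in the range of $E$ gives, except with
negligible probability,
\[
\tfrac12E^2\preceq GG^\dag\preceq2E^2 .
\]
So $G$ has an $O(1)$-block-encoding that costs $\tO(\beta\sqrt{n/d})$.

\emph{Step 2: learn.} Apply Lemma~\ref{lem:tomo} to $W=G^\dag G$. Let $Q$ be the spectral projector
of $\widehat W$ for the eigenvalues above $1/20$. This matrix is known classically. By Weyl's
inequality its rank is at most $r$. Also $\norm{G(I-Q)}^2=\norm{(I-Q)W(I-Q)}\le1/10$. Therefore
\begin{equation}\label{eq:cover}
GQG^\dag\succeq\tfrac12E^2-\tfrac1{10}I .
\end{equation}

\emph{Step 3: find a spectral gap.} Apply the block-encoding of $G$ to the state $I/d$. On success,
estimate the energy within $\delta=1/(20\ell)$ by phase estimation, at cost $\tO(\beta\ell)$. Each
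eigenvalue up to $\theta+4$ is observed with probability $\Omega(1/d)$. So $\tO(d)$ trials observe all
of them, except with negligible probability.

Every estimate lies within $\delta$ of one of at most $\ell$ eigenvalues. The points within $2\delta$
of an estimate therefore have measure at most $6\delta\ell<1$. Choose $x\in[\theta+2,\theta+3]$
outside this set. Then $x$ is at distance at least $\delta$ from the spectrum. Applying
Lemma~\ref{lem:qsvt} to $(H-xI)/\delta$ gives an $O(1)$-block-encoding of $P=\mathbf 1[H\le x]$ at
cost $\tO(\beta\ell)$.

\emph{Step 4: sample.} By \eqref{eq:cover} and $PE=P$, the matrix $B=PGQ$ satisfies
$\frac25P\preceq BB^\dag\preceq2P$. So Lemma~\ref{lem:qsvt} gives an $O(1)$-block-encoding of the
partial isometry $V$ in its polar decomposition, with $\tO(1)$ uses of $P$ and $G$. We have $VQ=V$
and $VV^\dag=P$. Produce $Q/r$, which needs no query, and apply $f_\theta(H)V$. Up to a known
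constant, the result is
\[
f_\theta(H)\,V\,\frac Qr\,V^\dag f_\theta(H)=\frac{f_\theta(H)Pf_\theta(H)}r=\frac{f_\theta(H)^2}r .
\]
This does not depend on $U$, $Q$ or $x$. So, once the preprocessing has succeeded, repeating Step~4
gives independent copies of the target.

The total cost is $\tO\bigl((d^2+k)\,\beta\,(\sqrt{n/d}+\ell)\bigr)$. Since $d=\tO(\sqrt k)$ and
$\sqrt{n/d}\le1+\sqrt n/k^{1/4}$, this is $\tO(\beta\sqrt n\,k^{3/4}+\beta k^{3/2})$.
\end{proof}

\end{document}
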